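# The Minimax Regret of Heavy-tailed Linear Bandits under Margin and Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Huber bandit of Kang and Kim [2023] handles linear rewards whose errors have only a bounded $(1+\delta)$-th moment. Its fast rate assumes i.i.d. contexts, arm optimality, a minimum eigenvalue $\gamma$ and a margin condition. We determine how far this rate can be improved when $0<\delta<1$. Take two arms, contexts and parameters in the unit ball of $\mathbb R^d$ with $d\ge2$, $\gamma\le 1/(2d)$, and no exact ties between arms. With the remaining constants fixed in suitable ranges, the minimax expected regret at every horizon $T$ is, up to constant factors,

$$\min\Big\{T^{\frac{1+2\delta}{1+4\delta}},\ \ d^{\frac{2\delta}{1+2\delta}}T^{\frac1{1+2\delta}},\ \ T(\gamma T)^{-\frac{2\delta(1+\delta)}{1+3\delta}},\ \ \gamma^{-1}T^{\frac{1-\delta}{1+\delta}}\Big\}.$$

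We also obtain the exact order under weaker margin conditions and under none. The upper bound holds for any fixed number of arms. It is attained by a polynomial-time algorithm that clips rewards harder near the decision boundary. A two-dimensional example shows that greedy decisions based on ordinary Huber regression lose a power of $T$ for every robustification parameter, even when all rewards are observed.

## 1 INTRODUCTION

In applications such as treatment assignment and advertising, most contexts have a clearly best action, and regret comes from the few that lie near a decision boundary. A linear model lets the agent use the easy contexts to learn about the hard ones. Two assumptions express this. A *margin condition* says that hard contexts are rare, and a *minimum eigenvalue condition* says that easy contexts cover every direction. With sub-Gaussian errors they lead to logarithmic regret [Goldenshluger and Zeevi, 2013].

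Kang and Kim [2023] studied this model when the errors have only a bounded $(1+\delta)$-th moment. For $\delta<1$, their bound under the margin condition has leading order $d\gamma^{-2}T^{\frac{1-\delta}{1+\delta}}(\log T)^{\frac{2\delta}{1+\delta}}$. They gave no lower bound. The eigenvalue $\gamma$ cannot be treated as a constant, because their normalization forces $\gamma\le1/d$. We therefore ask for the best regret jointly in $T$, $d$ and $\gamma$.

For two arms, $\delta<1$ and no exact ties, the answer is the formula in the abstract, over the parameter range of Theorem 1. For example, $\delta=1/2$ and $\gamma=1/(2d)$ give

$$T^{2/3}\ \text{ for } T\le d^{9/4},\qquad d^{3/5}T^{2/5}\ \text{ for } d^{9/4}\le T\le d^6,\qquad dT^{1/3}\ \text{ for } T\ge d^6 .$$

The bound of Kang and Kim is $d^3T^{1/3}(\log T)^{2/3}$ in this case. Its exponent of $T$ is correct, but that exponent describes the minimax regret only after $d^6$ rounds.

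The middle rate is the main new phenomenon. Suppose that the hard contexts depend on $k$ unknown signs. The eigenvalue condition forces the easy contexts to reflect these signs, but only after shrinking them by $\sqrt{k\gamma}$. With finite variance, the information that easy contexts carry about each sign does not depend on $k$. With heavy tails it grows with $k$, while the information from hard contexts decreases with $k$. Balancing the two gives an exponent with a numerator quadratic in $\delta$.

Section 2 describes the model and Section 3 reviews earlier work. Section 4 collects the assumptions and elementary tools. The lower bound is proved in Section 5 and the matching upper bound in Section 6. Section 7 gives the example for Huber regression.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms with unknown parameters $\beta_i\in\mathbb R^d$. At time $t$ the agent sees a context $X_t$, pulls an arm $a(t)$ and receives $y_t=y_{a(t),t}$, where

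$$y_{i,t}=X_t^T\beta_i+\epsilon_{i,t}.$$

The errors at time $t$ are drawn from a law that may depend on $X_t$ and on earlier contexts, arms and observed rewards. Under this law,

$$\mathbb E\,\epsilon_{i,t}=0,\qquad \mathbb E|\epsilon_{i,t}|^{1+\delta}\le\nu. \tag{1}$$

The agent may use fresh independent randomness. The regret is $R(T)=\sum_{t\le T}(\max_iX_t^T\beta_i-X_t^T\beta_{a(t)})$. The minimax regret is the infimum over algorithms of the supremum of $\mathbb ER(T)$ over instances, so the worst instance may depend on $T$.

**Notations** Throughout, $0<\delta<1$ and $q=(1+\delta)/\delta>2$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_G^2=x^TGx$, and $G\succeq G'$ when $G-G'$ is positive semidefinite. The letters $c,C$ denote positive constants that depend only on $\delta,\nu,K$ and on the constants $\alpha,h,p,C_0$ of Section 4. They never depend on $T$, $d$ or $\gamma$.

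## 3 RELATED WORK

Goldenshluger and Zeevi [2013] introduced forced sampling for two arms with light tails and proved that $\log T$ is the optimal order. Bastani and Bayati [2020] extended the approach to many arms and sparse parameters. Li et al. [2021] gave lower bounds for general margin exponents in a sparse model with light tails. The closest work is that of Kang and Kim [2023], who combined forced sampling with the adaptive Huber estimator of Sun et al. [2020]. Table 1 restores the dependence on $\gamma$ in their bounds.

Table 1: Leading order of the regret for two arms. The first entry for the Huber bandit holds with high probability, and the others hold in expectation.

| | No margin condition | Margin condition, $T\ge\gamma^{-q(q+1)/2}$ |
|---|---|---|
| Huber bandit | $\sqrt d\,\gamma^{-1}T^{\frac1{1+\delta}}(\log dT)^{\frac\delta{1+\delta}}$ | $d\gamma^{-2}T^{\frac{1-\delta}{1+\delta}}(\log T)^{\frac{2\delta}{1+\delta}}$ |
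| Minimax (Corollary 1) | $\min\{T^{\frac{1+2\delta}{1+3\delta}},d^{\frac\delta{1+\delta}}T^{\frac1{1+\delta}}\}$ | $\gamma^{-1}T^{\frac{1-\delta}{1+\delta}}$ |

Lower bounds for heavy-tailed bandits hide a difference of means in a rare, large reward [Bubeck et al., 2013]. Shao et al. [2018], Xue et al. [2020] and Tajdini et al. [2025] developed this device for linear models. In particular, Xue et al. obtained $\Omega(d^{\delta/(1+\delta)}T^{1/(1+\delta)})$ for finitely many arms. These results do not address margin and eigenvalue conditions. We use the same device on a hypercube of instances, as is usual under a margin condition [Audibert and Tsybakov, 2007]. Our shrinkage of signals is related to the amplification of misspecification by linear extrapolation [Lattimore et al., 2020].

Tajdini et al. [2026] proved that $(d/n)^{\delta/(1+\delta)}$ is the optimal root mean square prediction error from $n$ samples, for large $n$ and contexts with fourth moments. That norm does not show how much of the error lies near the decision boundary, which is what matters here. Huang et al. [2023] let the weights and thresholds of Huber regression vary with noise levels and leverages. Ours vary according to whether the best arm is still in doubt.

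Several ingredients of our algorithm are known. Elimination with fresh data in each phase follows Auer [2002], and localization near a boundary is familiar from active learning [Balcan et al., 2007]. Medians of regression estimates appear in Hsu and Sabato [2016]. The ridge identities come from online regression [Azoury and Warmuth, 2001].

## 4 PRELIMINARIES

The first four assumptions are those of Kang and Kim [2023].

**Assumption 1.** *Each $X_t$ is drawn from a distribution $P$ on $\mathcal X\subset\mathbb R^d$, independently of the past, and the errors satisfy (1).*

**Assumption 2.** *$\|x\|\le1$ for $x\in\mathcal X$, and $\|\beta_i\|\le1$ for all $i$.*

**Assumption 3** (Arm optimality)**.** *The arms split into sets $K_{opt}$ and $K_{sub}$. An arm in $K_{sub}$ is worse than the best arm by more than $h>0$ at every context. For $i\in K_{opt}$, the set $U_i=\{x\in\mathcal X:x^T\beta_i>\max_{i'\ne i}x^T\beta_{i'}+h\}$ has $P(U_i)\ge p>0$.*

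**Assumption 4.** *$\mathbb E[XX^T\mid X\in U_i]\succeq\gamma I$ for $i\in K_{opt}$, where $\gamma>0$.*

**Assumption 5** (Margin)**.** *For a given $\alpha\in[0,1]$, all $i\neq i'$ and all $z>0$, $P(|X^T(\beta_i-\beta_{i'})|\le z)\le C_0z^\alpha$.*

These assumptions imply $K_{opt}\neq\emptyset$, $h<2$ and, by taking traces, $\gamma\le1/d$. Assumption 5 is vacuous when $\alpha=0$ and $C_0\ge1$. When $\alpha=1$ it is the margin condition of Kang and Kim, except that they also allow exact ties to have positive probability. Corollary 1 returns to this difference.

The results are stated in terms of four scales:

$$s_1=T^{-\frac1{q+\alpha+2}},\quad s_2=(d/T)^{\frac1{q+\alpha}},\quad s_3=(\gamma T)^{-\frac q{q^2+\alpha(q-2)}},\quad s_4=\gamma^{-\frac12}T^{-\frac1q}.$$

Let $s_*$ be their minimum. For $\alpha=1$, the four terms in the abstract are $Ts_1^2,\dots,Ts_4^2$.

The Huber loss $l_\tau$ has $l_\tau(0)=0$ and derivative $\psi_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$. We have $|y-\psi_\tau(y)|\le|y|^{1+\delta}\tau^{-\delta}$ and $\psi_\tau(y)^2\le|y|^{1+\delta}\tau^{1-\delta}$. Hence, if $\mathbb E|y|^{1+\delta}\le C$ and $\tau=b^{1-q}$,

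$$|\mathbb E\psi_\tau(y)-\mathbb Ey|\le Cb,\qquad \mathbb E\psi_\tau(y)^2\le Cb^{2-q}. \tag{2}$$

If $\eta$ is Bernoulli with mean $\pi>0$, then $z\eta/\pi$ has mean $z$ and

$$\mathbb E|z\eta/\pi-z|^{1+\delta}\le2|z|^{1+\delta}\pi^{-\delta}. \tag{3}$$

The next lemma replaces matrix concentration, which would cost a logarithm. Part (a) is the standard leave-one-out argument.

**Lemma 1.** *Let $(w_t,X_t)$ be i.i.d. with $w_t\in[0,1]$ and $\|X_t\|\le1$. Let $G_t=I+\sum_{t'\le t}w_{t'}X_{t'}X_{t'}^T$.*

*(a) $\mathbb E\,w_t\|X_t\|^2_{G_{t-1}^{-1}}\le2d/t$.*

*(b) If $\mathbb E[w_1X_1X_1^T]\succeq2\kappa I$ with $\kappa\ge0$, then $\mathbb E\|x\|^2_{G_t^{-1}}\le(1+\kappa t)^{-1}$ whenever $\|x\|\le1$.*

*Proof.* By the Sherman–Morrison formula, $w_t\|X_t\|^2_{G_{t-1}^{-1}}\le2w_t\|X_t\|^2_{G_t^{-1}}$. The $t$ variables $w_{t'}\|X_{t'}\|^2_{G_t^{-1}}$ are exchangeable and sum to at most $d$, which proves (a).

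The same formula gives $G_t^{-1}\preceq G_{t-1}^{-1}-\frac12w_tG_{t-1}^{-1}X_tX_t^TG_{t-1}^{-1}$. For $x\ne0$, let $z_t=\mathbb E\|x\|^2_{G_t^{-1}}$. Then

$$z_t\le z_{t-1}-\kappa\,\mathbb E\|G_{t-1}^{-1}x\|^2\le z_{t-1}-\kappa z_{t-1}^2.$$

Thus $1/z_t\ge1/z_{t-1}+\kappa$, and $z_0\le1$. □

## 5 LOWER BOUND

**Theorem 1.** *Let $K=2$, $d\ge2$, $\gamma\le1/(2d)$, $h,p\le1/4$, $C_0\ge4$ and $\nu>0$. Put $c_0=\min\{h,\nu\}/8$. For every $T$ and every algorithm, some instance satisfying Assumptions 1–5 has*

$$\mathbb ER(T)\ge T(c_0s_*)^{1+\alpha}/32.$$

*This holds even if the agent knows $P$ and observes both rewards after each round.*

*Proof.* Write $s=s_*\le1$. Set $k_0=\max\{1,Ts^{q+\alpha}\}$ and $k=\lceil k_0/2\rceil$, so that $k_0/2\le k\le k_0$. We claim that

$$ks^2\le1,\qquad k\le d-1,\qquad Ts^q\gamma^{q/2}k^{q/2-1}\le1. \tag{4}$$

The first inequality follows from $s\le s_1$. The second follows from $s\le s_2$, which gives $k_0\le d$. It suffices to check the third with $k_0$ in place of $k$. If $k_0=1$, it says $s\le s_4$. Otherwise its left side is $(\gamma T)^{q/2}s^{(q^2+\alpha(q-2))/2}$, and it says $s\le s_3$.

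*Contexts.* Let $e_0,\dots,e_{d-1}$ be the standard basis. Draw an index $l$ uniformly from $\{1,\dots,k\}$, and independent uniform signs $\xi_0,\dots,\xi_{d-1}$. With probability $\mu=(c_0s)^\alpha/2$, let $X$ be the *hard* context $e_l$. Otherwise let it be the *easy* context

$$X=\frac{\xi_0}{\sqrt2}e_0+\sqrt{k\gamma}\,\xi_le_l+\sqrt\gamma\sum_{j>k}\xi_je_j ,$$

whose squared norm is $1/2+(d-1)\gamma\le1$. For $\theta\in\{-1,1\}^k$, set

$$\beta_1=\tfrac12e_0+c_0s\sum_{l=1}^k\theta_le_l,\qquad\beta_2=0.$$

By (4), $\|\beta_1\|\le1$.

At a hard context the gap between the arms is $c_0s<h$. At an easy context it is at least $1/(2\sqrt2)-c_0>1/4$, and $\xi_0$ determines the better arm. So $U_1$ and $U_2$ are the easy contexts with $\xi_0=1$ and $\xi_0=-1$. Each has probability at least $1/4$ and conditional second moment matrix $\mathrm{diag}(1/2,\gamma,\dots,\gamma)$. The probability of a gap at most $z$ is zero for $z<c_0s$ and is $\mu\le z^\alpha$ for $c_0s\le z\le1/4$. Since $C_0\ge4$, Assumptions 2–5 hold.

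*Rewards.* Arm 2 always pays zero. At a context $x$ with index $l$, draw a Bernoulli variable $\eta$ with mean $\pi=|sx_l|^q$, and let arm 1 pay

$$x_0/2+\theta_l\,c_0sx_l\,\eta/\pi .$$

The mean is $x^T\beta_1$. By (3) and $q\delta=1+\delta$, the error moment is at most $2c_0^{1+\delta}\le\nu$.

*Regret.* Draw $\theta$ uniformly. Say that a round *reveals* $l$ if it has index $l$ and $\eta=1$. By (4) and $2k\ge Ts^{q+\alpha}$, this has probability at most

$$\frac{(s^2k\gamma)^{q/2}+\mu s^q}{k}\le\frac2T .$$

For $t\le\lceil T/4\rceil$, with probability at least $1/2$ no earlier round reveals $l$. The contexts and Bernoulli variables are independent of $\theta$, and on this event no earlier reward involves $\theta_l$. So $\theta_l$ is still uniform given this event and the history. If $X_t=e_l$, the agent then errs with probability $1/2$. The expected regret at time $t$ is therefore at least $\mu c_0s/4$. Summing over these $t$ proves the bound on average over $\theta$, and hence for some $\theta$. □

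## 6 PROPOSED ESTIMATOR AND ALGORITHM

The algorithm maintains a nonempty set $\mathcal D(x)$ of active arms at each context. Let

$$A=\{x:|\mathcal D(x)|\ge2\},\qquad A_i=\{x\in A:i\in\mathcal D(x)\}.$$

We tolerate a clipping bias of order $b(x)=b_1$ on $A$ and $b(x)=b_0\le b_1$ elsewhere. Harder clipping lowers the variance, so contexts in $A$ can receive more weight. Those weights limit how much bias from the other contexts can accumulate on $A$.

A *block* consists of $2n$ rounds, renumbered $1,\dots,2n$, in which $a(t)$ is uniform on $\mathcal D(X_t)$. For arm $i$, define

$$w_t=b(X_t)^{q-2}\mathbb 1\{a(t)=i\},\qquad \tilde y_t=\psi_{b(X_t)^{1-q}}(y_t),\qquad G_t=\lambda I+\sum_{t'\le t}w_{t'}X_{t'}X_{t'}^T.$$

Rounds of weight zero are ignored. Draw $N$ uniformly from $\{n,\dots,2n-1\}$. The block returns

$$\hat\beta_i=G_N^{-1}\sum_{t\le N}w_tX_t\tilde y_t,\qquad W_i(x)=\omega\|x\|_{G_N^{-1}}.$$

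**Algorithm 1** Elimination with two clipping levels

1. Input a scale $s\in\{s_1,\dots,s_4\}$. Set $m=\lceil q+5q/(q-2)\rceil$ and $J=\max\{0,\lfloor\log_2(h/(4s))\rfloor\}$. Let $\mathcal D_J(x)$ contain all arms.
2. For phases $j=J,J-1,\dots,1$:
   - Set $r=2^j$, $u=rs$, $\omega=r^{1/m}$ and $n=\lceil T/(r^{1+\alpha}\omega)\rceil$.
   - Run $4m-1$ blocks with $\mathcal D=\mathcal D_j$ and the parameters of Table 2.
   - Taking medians over the blocks, set $\mathrm{UCB}_i(x)=\mathrm{med}(x^T\hat\beta_i+W_i(x))+u$ and $\mathrm{LCB}_i(x)=\mathrm{med}(x^T\hat\beta_i-W_i(x))-u$.
   - Set $\mathcal D_{j-1}(x)=\{i\in\mathcal D_j(x):\mathrm{UCB}_i(x)\ge\max_{i'\in\mathcal D_j(x)}\mathrm{LCB}_{i'}(x)\}$.
3. Pull uniformly from $\mathcal D_0(X_t)$ in the remaining rounds.

Table 2: The four tunings.

| Tuning | $s$ | $b_0$ | $b_1$ | $\lambda$ |
|---|---|---|---|---|
| 1 | $s_1$ | $0$ | $s/\omega$ | $\omega^4/u^2$ |
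| 2 | $s_2$ | $0$ | $s/\omega$ | $1$ |
| 3 | $s_3$ | $s^{1+\alpha/q}\omega^{5/(q-2)}$ | $\max\{b_0,s/\omega\}$ | $1$ |
| 4 | $s_4$ | $n^{-1/q}$ | $n^{-1/q}$ | $1$ |

The algorithm stops whenever time $T$ is reached. The arm with the largest LCB always survives. The active set at a new context is computed by applying the $O(\log T)$ stored elimination rules, so the running time is polynomial. The distribution $P$ need not be known.

**Theorem 2.** *Under Assumptions 1–5, each tuning of Algorithm 1 satisfies $\mathbb ER(T)\le CTs^{1+\alpha}$.*

If $s>h/8$, this follows from $R(T)\le2T$. So assume $s\le h/8$, which gives $J\ge1$. We let all phases finish, since this can only add regret. The proof bounds the bias on average over $A_i$ (Lemma 2), then the widths (Lemma 3), and then the effect of one phase (Lemma 4).

We first record properties of the parameters. In every phase, $u\le1$, $b_0\le b_1\le1\le\lambda$, and $nu^2\ge Ts^2/\omega$. In tunings 3 and 4,

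$$\gamma nb_0^{q-2}\ge\omega^4/u^2. \tag{5}$$

In tuning 3 this follows from $b_0^{q-2}=\omega^5/(\gamma Ts^2)$. In tuning 4 the left side is $\gamma n^{2/q}\ge r^{2(q-2)/q}/(u^2\omega)$, and $r\ge\omega^{5q/(q-2)}$.

In Lemmas 2 and 3 we condition on the history before a block. The pairs $(X_t,a(t))$ of the block are then i.i.d. We call these pairs, together with $N$, the *design*. If $\phi_t\ge0$ is a function determined by the history up to round $t$, then

$$\mathbb E\int_{A_i}\phi_N\,dP\le\frac K{nb_1^{q-2}}\,\mathbb E\sum_{t=n+1}^{2n}w_t\phi_{t-1}(X_t), \tag{6}$$

because arm $i$ is pulled with probability at least $1/K$ on $A_i$.

**Lemma 2** (Error decomposition)**.** *We can write $\hat\beta_i-\beta_i=B+Z$, where for every $x$*

$$\mathbb E[(x^TZ)^2\mid\text{design}]\le C\|x\|^2_{G_N^{-1}},$$

*and*

$$\mathbb E\int_{A_i}(x^TB)^2dP\le\frac C\omega\big(us^{1+\alpha}+s^2P(A)\big).$$

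*In tuning 4, $B=0$.*

*Proof.* When $w_t>0$, write $\tilde y_t=X_t^T\beta_i+\zeta_t+\xi_t$, where $\zeta_t$ is the conditional bias given the past and $(X_t,a(t))$. Later contexts and arms in the block are generated independently of its rewards. So the $\xi_t$ remain martingale differences given the design. By (2), $|\zeta_t|\le Cb(X_t)$ and the conditional variance of $\xi_t$ is at most $C/w_t$. Now

$$\hat\beta_i-\beta_i=G_N^{-1}\sum_{t\le N}w_tX_t\xi_t-\lambda G_N^{-1}\beta_i+G_N^{-1}\sum_{t\le N}w_tX_t\zeta_t.$$

Note that $\sum_{t\le N}w_t(x^TG_N^{-1}X_t)^2\le\|x\|^2_{G_N^{-1}}$. By orthogonality of martingale differences, the first term satisfies the bound required of $Z$. When $\lambda=1$, so does the second, by Cauchy–Schwarz. In tuning 4, so does the third, by Cauchy–Schwarz and $\sum_tw_t\zeta_t^2\le Cnb_1^q=C$. This settles tuning 4.

In the other tunings, the remaining part is $B=B_N$, where $B_t$ minimizes

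$$\Phi_t(v)=\lambda\|v-B_0\|^2+\sum_{t'\le t}w_{t'}(X_{t'}^Tv-\zeta_{t'})^2.$$

Here $B_0=-\beta_i$ in tuning 1, and $B_0=0$ in tunings 2 and 3. Since $\Phi_{t-1}(v)=\min\Phi_{t-1}+\|v-B_{t-1}\|^2_{G_{t-1}}$,

$$\min\Phi_t-\min\Phi_{t-1}=\frac{w_t(X_t^TB_{t-1}-\zeta_t)^2}{1+w_t\|X_t\|^2_{G_{t-1}^{-1}}}.$$

The denominator is at most 2. Summing and using $\min\Phi_{2n}\le\Phi_{2n}(0)$ gives

$$\sum_{t\le2n}w_t(X_t^TB_{t-1})^2\le4\lambda\|B_0\|^2+6\sum_{t\le2n}w_t\zeta_t^2.$$

By (6),

$$\mathbb E\int_{A_i}(x^TB)^2dP\le C\Big(\frac{\lambda\|B_0\|^2}{nb_1^{q-2}}+\frac{b_0^q}{b_1^{q-2}}+P(A)b_1^2\Big).$$

The first term occurs only in tuning 1, where it is at most $\omega^{q+3}/(Ts^q)=\omega^{q+3}s^{2+\alpha}$. The second occurs only in tuning 3, where it is at most $\omega^{5q/(q-2)+q-2}s^{2+\alpha}$. Both are at most $\omega^{m-1}s^{2+\alpha}=us^{1+\alpha}/\omega$. The third equals $P(A)s^2/\omega^2$, unless $b_1=b_0$, in which case it is at most the second. □

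An arm can be wrongly eliminated on part of $U_i$, and its data may then violate the eigenvalue condition. The next lemma charges this to the loss already incurred. Define

$$\mathrm{loss}_j(x)=\max_ix^T\beta_i-\max_{i\in\mathcal D_j(x)}x^T\beta_i,\qquad \mathrm{spr}_j(x)=\max_{i,i'\in\mathcal D_j(x)}x^T(\beta_i-\beta_{i'}).$$

**Lemma 3** (Widths)**.** *Consider phase $j$ and arm $i$. If $j<J$ and the tuning is 3 or 4, assume $i\in K_{opt}$. There is a function $H_i\ge0$, the same for all blocks of the phase, such that*

$$\mathbb EW_i(x)^2\le Cu^2/\omega^2+H_i(x)\ \text{ on }\mathcal X,\qquad \int_{A_i}H_i\,dP\le Cu\Big(u^{1+\alpha}+\int\mathrm{loss}_j\,dP\Big).$$

*If $j=J$ and the tuning is 3 or 4, then $H_i=0$.*

*Proof.* In tuning 1, $W_i^2\le\omega^2/\lambda=u^2/\omega^2$, so take $H_i=0$. In tuning 2, take $H_i=\mathbb EW_i^2$. By (6), Lemma 1(a) and $d=Ts^{q+\alpha}$,

$$\int_{A_i}H_i\,dP\le\frac{C\omega^2d}{nb_1^{q-2}}\le C\omega^{q+1}r^{1+\alpha}s^{2+\alpha}\le Cu^{2+\alpha}.$$

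In tunings 3 and 4, put $\kappa=b_0^{q-2}p\gamma/(2K)\le1$. By (5), $\kappa n\ge c\omega^4/u^2$. If $j=J$, all arms are active everywhere, so $\mathbb E[w_tX_tX_t^T]\succeq2\kappa I$. Lemma 1(b) gives the claim with $H_i=0$.

If $j<J$, let $V=\{x\in U_i:i\notin\mathcal D_j(x)\}$. Then $hP(V)\le\int\mathrm{loss}_j\,dP$. For the analysis only, put $w_t'=b_0^{q-2}\mathbb 1\{X_t\in V\}$, and let $\tilde G_t$ be the matrix $G_t$ built with weights $w_t+w_t'$. At most one of $w_t,w_t'$ is nonzero, and $\mathbb E[(w_t+w_t')X_tX_t^T]\succeq2\kappa I$. By Lemma 1(b), the first inequality holds with

$$H_i(x)=\omega^2\,\mathbb E\,x^T(G_N^{-1}-\tilde G_N^{-1})x\ge0 .$$

Write $\ell_t=\|X_t\|^2_{G_{t-1}^{-1}}$ and $\tilde\ell_t=\|X_t\|^2_{\tilde G_{t-1}^{-1}}$, so that $\tilde\ell_t\le\ell_t\le1$. Then

$$0\le\log\frac{\det\tilde G_{2n}}{\det G_{2n}}=\sum_{t\le2n}\log\frac{1+(w_t+w'_t)\tilde\ell_t}{1+w_t\ell_t}\le\sum_{t\le2n}\Big(w_t'\tilde\ell_t-\tfrac12w_t(\ell_t-\tilde\ell_t)\Big).$$

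By Lemma 1(b) and $1+\kappa(t-1)\ge\sqrt{\kappa t}$,

$$\mathbb E\sum_{t\le2n}w'_t\tilde\ell_t\le b_0^{q-2}P(V)\cdot2\sqrt{2n/\kappa}\le Cb_0^{q-2}P(V)\,nu/\omega^2.$$

Combining the last two displays with (6) and $b_0\le b_1$ gives $\int_{A_i}H_i\,dP\le CuP(V)$. □

In tunings 3 and 4, let $Q$ be the set of contexts at which some arm of $K_{sub}$ survives phase $J$. In tunings 1 and 2, let $Q=\emptyset$. Set $L_J=0$, and define, with unconditional expectations,

$$L_j=\mathbb E\Big[\int_{Q^c}\mathrm{loss}_j\,dP+2P(Q)\Big]\quad(j<J),\qquad S_j=\mathbb E\int_{\{|\mathcal D_j|\ge2\}}(2^js+\mathrm{spr}_j)\,dP\quad(j\le J).$$

Then $\mathbb E\int\mathrm{loss}_j\,dP\le L_j$, and a round played from $\mathcal D_j$ has expected regret at most $L_j+S_j$.

**Lemma 4** (One phase)**.** *For $1\le j\le J$,*

$$S_{j-1}\le C\big(u^{1+\alpha}+L_j+S_j/r^2\big),\qquad L_{j-1}\le L_j+\frac C\omega\big(s^{1+\alpha}+L_j+S_j/r^2\big).$$

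*Proof.* Condition on the history before phase $j$. Call a context *regular* if $j=J$ or if it lies outside $Q$. Lemma 3 applies to every arm that is active at a regular context. Fix such a context $x$ and arm $i$. Let $E_i^\pm(x)$ be the median over blocks of $|x^T(\hat\beta_i-\beta_i)|\pm W_i(x)$. Then

$$u-E_i^-\le\mathrm{UCB}_i-x^T\beta_i\le u+E_i^+,\qquad u-E_i^-\le x^T\beta_i-\mathrm{LCB}_i\le u+E_i^+. \tag{7}$$

*Tails of the medians.* Fix $z\ge u$ and let $\pi=\min\{1,\mathbb EW_i(x)^2/z^2\}$. This number is the same for all blocks, because their designs are i.i.d. In each block, conditionally on the earlier blocks, Lemma 2 and Markov's inequality give

$$\mathbb P(|x^TZ|+W_i>z/2)\le C\pi,\qquad \mathbb P(|x^TZ|-W_i>z/2)\le\mathbb E\frac{CW_i^2/\omega^2}{W_i^2+z^2/4}\le\frac{C\pi}{\omega^2}.$$

If $E_i^\pm>z$, then either some block has $|x^TB|>z/2$, or the corresponding event above occurs in at least $2m$ blocks. Lemma 3 and $\omega^m=r$ give

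$$\pi^{2m}\le C\Gamma,\qquad\Gamma:=r^{-4}(u/z)^4+H_i(x)/z^2.$$

Let $F_i(x)$ be the sum over blocks of $\mathbb E(x^TB)^2$. A union bound over blocks and over sets of $2m$ blocks yields

$$\mathbb P(E_i^+>z)\le C\big(F_i/z^2+\Gamma\big),\qquad\mathbb P(E_i^->z)\le C\big(F_i/z^2+r^{-4}\Gamma\big). \tag{8}$$

*Integration.* For $i'\ne i$, put $\Delta(x)=|x^T(\beta_i-\beta_{i'})|$ and take $z=\max\{u,\Delta/4\}$. Then $\Delta/z^2\le4/u$. Splitting the range of $\Delta$ at the points $2^{k+2}u$ and using Assumption 5,

$$\int\Delta\,(u/z)^4dP\le C\sum_{k\ge0}2^{-4k}(2^ku)^{1+\alpha}\le Cu^{1+\alpha}.$$

Let $I^\pm$ be the unconditional expectation of the integral of $\Delta\,\mathbb 1\{E_i^\pm>z\}$ over the regular contexts in $A_i$, summed over ordered pairs $i\ne i'$. Since $\mathbb EP(A)\le S_j/u$, Lemmas 2 and 3 and (8) give

$$I^+\le\frac C\omega\big(s^{1+\alpha}+S_j/r^2\big)+C(u^{1+\alpha}+L_j),$$

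$$I^-\le\frac C\omega\big(s^{1+\alpha}+S_j/r^2\big)+Cr^{-4}(u^{1+\alpha}+L_j).$$

*Surviving arms.* Suppose that $|\mathcal D_{j-1}(x)|\ge2$, and choose distinct survivors $i,i'$ with $\Delta(x)=\mathrm{spr}_{j-1}(x)$. The UCB of the worse arm is at least the LCB of the better arm. So (7) gives $\Delta\le E_i^++E_{i'}^++2u$. Either $\Delta\le4u$, or $\Delta>4u$ and one of $E_i^+,E_{i'}^+$ exceeds $z$.

The first case contributes at most $Cu^{1+\alpha}$ to $S_{j-1}$, by Assumption 5. On regular contexts, the second contributes at most $2I^+$. Irregular contexts exist only when $j<J$, and contribute at most $3\mathbb EP(Q)\le2L_j$. This proves the first inequality.

*Wrong eliminations.* Suppose that a best arm $i$ of $\mathcal D_j(x)$ is eliminated. Let $i'$ have the largest LCB. It survives, so the loss grows by at most $\Delta(x)$. Since $\mathrm{UCB}_i<\mathrm{LCB}_{i'}$, (7) gives $E_i^-+E_{i'}^->\Delta+2u\ge2z$. The expected growth of the loss on regular contexts is therefore at most $I^-$. As $r^{-4}u^{1+\alpha}\le s^{1+\alpha}/\omega$, this proves the second inequality when $j<J$, and also when $j=J$ in tunings 1 and 2.

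It remains to add $2\mathbb EP(Q)$ when $j=J$ in tunings 3 and 4. Here $h/8<u\le h/4$ and $H_i=0$. If an arm of $K_{sub}$ survives at $x$, comparison with the best arm through (7) shows that $E_i^+(x)>h/4$ for some $i$. By (8), Lemma 2 and $1/r\le8s/h$,

$$\mathbb EP(Q)\le C(s^{1+\alpha}/\omega+r^{-4})\le Cs^{1+\alpha}/\omega.\qquad\square$$

*Proof of Theorem 2.* Put $\bar L_j=L_j/s^{1+\alpha}$ and $\bar S_j=S_j/(2^js)^{1+\alpha}$. Since $\alpha\le1$, we have $S_j/r^2\le\bar S_js^{1+\alpha}$. Lemma 4 gives, for a constant $C_1\ge1$,

$$\bar S_{j-1}\le C_1+C2^{-j}(\bar L_j+\bar S_j),\qquad\bar L_{j-1}\le\bar L_j+C2^{-j/m}(1+\bar L_j+\bar S_j).$$

Thus $v_j=\max\{C_1,\bar L_j,\bar S_j\}$ satisfies $v_{j-1}\le(1+C2^{-j/m})v_j$. Also $v_J\le C$, because $2^Js>h/8$. The product $\prod_{j\ge1}(1+C2^{-j/m})$ converges, so $v_j\le C$ for all $j$.

Phase $j$ therefore has expected regret at most

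$$Cnu^{1+\alpha}\le C\big(2^{-j/m}Ts^{1+\alpha}+(2^js)^{1+\alpha}\big).$$

The final rounds contribute at most $CTs^{1+\alpha}$, so the total is at most $C(Ts^{1+\alpha}+1)$. Every scale is at least $T^{-1/q}$, and hence $Ts^{1+\alpha}\ge1$. □

**Corollary 1.** *For parameters as in Theorem 1, the minimax regret under Assumptions 1–5 lies between $cTs_*^{1+\alpha}$ and $CTs_*^{1+\alpha}$. The upper bound is attainable without knowing $T$. If $\alpha=1$ and $T\ge\gamma^{-q(q+1)/2}$, the order is $\gamma^{-1}T^{\frac{1-\delta}{1+\delta}}$, and this remains true under the margin condition $P(0<|X^T(\beta_1-\beta_2)|\le z)\le C_0z$ of Kang and Kim.*

*Proof.* Combine Theorem 1 with Theorem 2 for the smallest scale. Each $Ts_k^{1+\alpha}$ is proportional to a power of $T$ with exponent in $[1-2/q,1]$. So restarting with doubled horizons costs only a constant factor.

For the last statement, the condition on $T$ says $Ts_4^{q+1}\le1$. This gives $s_4\le s_1,s_2$. It also gives $s_4\le s_3$, since $s_3$ solves $Ts^q\gamma^{q/2}(Ts^{q+1})^{q/2-1}=1$ and $Ts_4^q\gamma^{q/2}=1$.

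Allowing ties only enlarges the class, so the lower bound persists. For the upper bound, tuning 4 has $F_i=0$, so its analysis needs no bound on $P(A)$. We may then delete the term $2^js$ from the definition of $S_j$. After that, Assumption 5 is used only in integrals with a factor $\Delta$, to which ties contribute nothing. □

## 7 COMPARISON WITH HUBER REGRESSION

One might hope to reach these rates by tuning Huber regression more carefully. To isolate the estimator from exploration, we give it both rewards in every round. A *greedy Huber rule* chooses $\hat\beta_i$ to minimize $\sum_{t'\le t}l_\tau(y_{i,t'}-X_{t'}^T\beta)$ over $\beta\in\mathbb R^d$, and then pulls an arm maximizing $X_{t+1}^T\hat\beta_i$. The parameter $\tau\in(0,\infty]$ may depend on the arm, the time, the data and the instance.

**Theorem 3.** *Let $K=d=2$, $\alpha=1$ and $T\ge80$, with $h,p,C_0,\nu,c_0$ as in Theorem 1. There is an instance satisfying Assumptions 1–5 with $\gamma=c_0T^{-2/(3q)}/8$ on which every greedy Huber rule has*

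$$\mathbb ER(T)\ge cT^{\frac{3-\delta}{3+3\delta}}.$$

On the same instance, tuning 2 has regret at most $CT^{1/(1+2\delta)}$ with bandit feedback only. That exponent is smaller for every $\delta\in(0,1)$.

*Proof.* Put $u=c_0T^{-2/(3q)}$ and $g=\sqrt u$. The context is $(0,1)$ with probability $u/100$. Otherwise it is uniform on the four points $\pm(1/2,0)$ and $\pm(1/2,g)$. Let $\beta_1=(3/4,u)$ and $\beta_2=0$.

The gap is $u<h$ at $(0,1)$ and at least $3/8$ elsewhere. On each $U_i$, the second moment matrix has determinant $u/16$ and trace at most $1/2$. Its smallest eigenvalue is thus at least $u/8$, and Assumptions 2–5 hold.

Let $\beta'=(3/4,-u)$. Rewards are noiseless, except that at $x=\pm(1/2,g)$ arm 1 pays $x^T\beta'\pm2gu\,\eta/\pi$, where $\eta$ is Bernoulli with mean $\pi=1/(4T)$. This has mean $x^T\beta_1$. By (3), its error moment is at most $2(4c_0^{3/2})^{1+\delta}\le\nu$.

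Fix $T/2\le t<T$. Let $N_0$, $N_1$ and $M$ count the contexts $\pm(1/2,0)$, $\pm(1/2,g)$ and $(0,1)$ up to time $t$. Each of the following events has probability at least $3/4$:

- no $\eta$ up to time $t$ equals 1, by the union bound;
- $\min\{N_0,N_1\}\ge t/4$, by Chebyshev's inequality;
- $M\le tu/25$, by Markov's inequality.

Assume that all three occur. Write $\hat\beta_1-\beta'=(2a,v)$. The derivative of the objective along this vector vanishes, so

$$N_0\,a\psi_\tau(a)+N_1(a+gv)\psi_\tau(a+gv)+Mv\psi_\tau(v-2u)=0.$$

Suppose that $v\ge u$. The first two terms are nonnegative, and one of $|a|$ and $|a+gv|$ is at least $gv/2$. Since $\psi_\tau(gu/2)\ge(g/2)\psi_\tau(u)$, these terms sum to at least $tuv\psi_\tau(u)/16$. The last term is at least $-tuv\psi_\tau(u)/25$, which is a contradiction.

Hence $v<u$ for every $\tau$, and the predicted reward $v-u$ of arm 1 at $(0,1)$ is negative. Since $\hat\beta_2=0$, the rule pulls the wrong arm there. Round $t+1$ has expected regret at least $u^2/400$. Summing over $t$ gives $cT^{1-4/(3q)}$, as claimed. □

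## 8 CONCLUSION

For two arms and $0<\delta<1$, over the parameter range of Theorem 1, we determined the minimax expected regret up to constants, jointly in the horizon, the dimension and the minimum eigenvalue. The exponents of $T$ in both bounds of Kang and Kim [2023] cannot be lowered. In expectation, their logarithms can be removed and their dependence on $d$ and $\gamma$ can be reduced to that of Table 1, but no further. At shorter horizons the margin problem has three other regimes. We have not determined the sharp dependence on $K$, $h$ and $p$, the endpoint $\delta=1$, or the effect of exact ties in those three regimes.
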